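\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ka}{\kappa_{\alpha}}
\newcommand{\kb}{\kappa_{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pcal}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Hypothesis Testing over a Noisy Channel: An Outer Bound and the Error-exponents Trade-off at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
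An observer describes its samples over a discrete memoryless channel to a decision maker, who tests whether they are independent of its own. For full-support hypotheses, one of which is a product distribution, a single-letter outer bound on the trade-off between the type I and type II error-exponents is established. The bound is tight for a rate-limited noiseless link. For a uniform binary source with symmetric full-support side information, sent over a binary symmetric channel with one channel use per sample, the bound is shown to be tight to first order as the crossover probability $p$ vanishes. This determines the entire trade-off in closed form up to $o(p)$. The scheme that attains it sends the source uncoded, except for a vanishing fraction of deliberate bit flips, which let the decision maker count the channel errors without locating them. At each interior point of the trade-off and for small enough $p$, it strictly outperforms the separation-based, hybrid and uncoded inner bounds of Sreekumar and G\"und\"uz. Finally, when the two observations coincide under the dependent hypothesis, the low-noise trade-off, normalized by $\log(1/p)$, converges to the rate-distance function of binary codes.
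\end{abstract}

\section{Introduction}

When all the data of a binary hypothesis test are available in one place, the best trade-off between the exponents of the two error probabilities is given by Hoeffding's theorem~\cite{Hoeffding}. In distributed hypothesis testing (DHT), part of the data is held by a remote \emph{observer} and reaches the \emph{decision maker} only through a channel. If the channel is noisy, an atypical source realization and an atypical noise realization can combine to mislead the test. A good code has to guard against every such combination.

This paper studies the price of channel noise when one hypothesis states that the two terminals observe independent data. We bound this price from below for every channel. We then compute it to first order for symmetric binary sources over a binary symmetric channel (BSC) with small crossover probability. Uncoded transmission is optimal for reconstructing a uniform binary source over a BSC under Hamming distortion~\cite{Gastpar}. For testing at low noise, it turns out to be suboptimal.

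\subsection{Background}

Ahlswede and Csisz\'ar~\cite{AC} found the Stein exponent of \emph{testing against independence} (TAI) over a rate-limited noiseless link. Lower bounds for general hypotheses followed in~\cite{Han,SHA}, and testing against conditional independence was solved in~\cite{RW}. Wu and Watanabe~\cite{WW} recently found the Stein exponent of \emph{testing against dependence} (TAD), where the null hypothesis is the product distribution. They also report a concurrent proof by other authors. For the trade-off between two positive exponents, Han and Kobayashi~\cite{HK} gave an inner bound based on quantizing each type class, and bounds that use binning appear in~\cite{WK}.

Over a noisy channel, the Stein exponent of TAI depends only on the capacity~\cite{SG20,SW}. Inner bounds on the trade-off were derived by Weinberger, Kochman and Wigger~\cite{WKW}, and by Sreekumar and G\"und\"uz~\cite{SG}. The latter analyze a separation-based scheme, a hybrid coding scheme and uncoded transmission. They show that uncoded transmission can beat separation for TAD of a doubly symmetric binary source over a BSC, and they ask for outer bounds that would show when their schemes are tight.

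\subsection{Contributions}

Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item We prove a single-letter outer bound (Theorem~\ref{thm:outer}) for TAD and TAI with full-support hypotheses over an arbitrary discrete memoryless channel (DMC). Over a noiseless link it is met by the scheme of~\cite{HK} (Corollary~\ref{cor:noiseless}).
\item For a uniform binary source with symmetric full-support side information over a BSC, we determine the whole trade-off to first order in the crossover probability $p$ (Theorem~\ref{thm:low}). At the point of Hoeffding's curve with parameter $s\in(0,1)$, the loss in the type II exponent is $p(K^s-1)/s+o(p)$, for an explicit $K=K(s)>1$. It is attained by a new scheme, which we call \emph{metered transmission}.
\item In the same setting, the separation-based, hybrid and uncoded bounds of~\cite{SG} lose $\Omega(1/\log(1/p))$, $\Omega(1)$ and at least $p(K-1)-O(p^2)$, respectively. Thus none of them is tight for small $p$ (Corollary~\ref{cor:compare}).
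\item The full-support assumption in (ii) cannot be dropped. If the two observations coincide under the dependent hypothesis, the low-noise trade-off is governed by the largest minimum distance of binary codes of a given rate (Theorem~\ref{thm:codes}).
\end{enumerate}

The outer bound combines the letter-by-letter change of measure that Wu and Watanabe~\cite{WW} used for the Stein exponent with Haroutunian's change of channel~\cite{Haroutunian}. Metered transmission also has two known ingredients. Estimating an error rate from sparse parity checks is the idea behind error estimating codes~\cite{EEC}. Forcing a syndrome by flipping a single bit is the matrix embedding of steganography~\cite{F5}. What we add is that their combination reveals the noise level at negligible cost, and that this knowledge is exactly what is needed to meet the outer bound. We do not determine the trade-off at a fixed $p>0$.

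\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes. A single-letter lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Alphabets are finite and logarithms are natural. Bold letters denote sequences, $U^i:=(U_1,\dots,U_i)$, and $d_{\mathrm H}$ is the Hamming distance. The set of probability mass functions (PMFs) on $\Ucal$ is $\Pcal(\Ucal)$. For a PMF $\mu$ and a channel $\Gamma$, the output PMF is $\mu\Gamma$ and the mutual information is $I(\mu,\Gamma)$. We write $D(\cdot\|\cdot)$ and $D(\cdot\|\cdot|\cdot)$ for the Kullback--Leibler divergence and its conditional version, and $h(\cdot)$ and $d(\cdot\|\cdot)$ for the binary entropy and divergence. A sequence of random variables that tends to zero in probability is denoted by $o_P(1)$. Standard facts on types are taken from~\cite{CK}.

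\subsection{Problem Formulation}

We use the model of~\cite{SG}. The observer sees $\bU\in\Ucal^n$ and the decision maker sees $\bV\in\V^n$, with
\[
H_0:\ (\bU,\bV)\sim P_{UV}^{\otimes n},\qquad H_1:\ (\bU,\bV)\sim Q_{UV}^{\otimes n}.
\]
A code consists of a possibly stochastic encoder $f_n$, which maps $\bU$ to $\bX\in\X^n$, and an acceptance region $\mathcal A_n\subseteq\V^n\times\Y^n$. The DMC $P_{Y|X}$ maps $\bX$ to $\bY$, and $H_0$ is declared if and only if $(\bV,\bY)\in\mathcal A_n$. Let $P_{\bV\bY}$ and $Q_{\bV\bY}$ be the laws induced under $H_0$ and $H_1$. The type I and type II error probabilities are $\alpha_n:=P_{\bV\bY}(\mathcal A_n^c)$ and $\beta_n:=Q_{\bV\bY}(\mathcal A_n)$.

\begin{definition}[Error-exponent region]
The region $\bar{\mathcal R}$ consists of the pairs $(\ka,\kb)\in\mathbb R_{\geq0}^2$ for which some sequence of codes has $\alpha_n\le e^{-n\ka+o(n)}$ and $\beta_n\le e^{-n\kb+o(n)}$. The trade-off is $\kappa(\ka):=\sup\{\kb:(\ka,\kb)\in\bar{\mathcal R}\}$.
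\end{definition}

A diagonal argument shows that $\bar{\mathcal R}$ is closed. Throughout, $P_{UV}=P_UP_V$, which is TAD. Exchanging the hypotheses reflects $\bar{\mathcal R}$ in the diagonal, so the results describe TAI as well.

\section{Main Results}\label{sec:main}

We first state the outer bound, then show that it is attained at low noise, and finally compare the result with the inner bounds of~\cite{SG}.

\subsection{Outer Bound on $\bar{\mathcal R}$}

Let $P_{UV}$ and $Q_{UV}$ have full support. For $\mu\in\Pcal(\Ucal)$, a channel $\Gamma$ from $\Ucal$ to $\V$, and $\sigma\in[0,1]$, set
\begin{align*}
c_0(\mu,\Gamma)&:=D(\mu\Gamma\|P_V),\qquad c_1(\mu,\Gamma):=D(\Gamma\|Q_{V|U}|\mu),\\
G_\sigma(\mu)&:=\min_\Gamma\ (1-\sigma)c_0(\mu,\Gamma)+\sigma c_1(\mu,\Gamma).
\end{align*}
Both $c_0$ and $c_1$ are continuous, and they are convex in $\Gamma$. For $\tilde P_U\in\Pcal(\Ucal)$ and $R\ge0$, define
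\begin{equation}\label{eq:Esigma}
E_\sigma(\tilde P_U,R):=(1-\sigma)D(\tilde P_U\|P_U)+\sigma D(\tilde P_U\|Q_U)
+\max_{\tilde P_{W|U}:\ I(U;W)\le R}\ \sum_w\tilde P_W(w)\,G_\sigma(\tilde P_{U|W=w}).
\end{equation}
By the support lemma~\cite{CK}, $|\Ucal|+1$ values of $W$ suffice, and allowing an arbitrary alphabet does not increase the maximum.

\begin{theorem}[Outer bound]\label{thm:outer}
Let $P_{UV}=P_UP_V$ and $Q_{UV}$ have full support, and let $(\ka,\kb)\in\bar{\mathcal R}$. For every $\tilde P_U\in\Pcal(\Ucal)$ there is a $P_X\in\Pcal(\X)$ with the following property. For every channel $\tilde P_{Y|X}$, there is a $\sigma\in[0,1]$ such that
\begin{equation}\label{eq:outer}
(1-\sigma)\ka+\sigma\kb\le D(\tilde P_{Y|X}\|P_{Y|X}|P_X)+E_\sigma\big(\tilde P_U,I(P_X,\tilde P_{Y|X})\big).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pfouter}. The order of the quantifiers follows who knows what. The encoder sees the source type $\tilde P_U$ and may adapt the input type $P_X$ to it, but it does not see the empirical behavior $\tilde P_{Y|X}$ of the channel. Without noise, the bound is exact.

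\begin{cor}[Noiseless link]\label{cor:noiseless}
Let $P_{UV}=P_UP_V$ and $Q_{UV}$ have full support, and replace the DMC by a noiseless link of rate $R>0$. Then $(\ka,\kb)\in\bar{\mathcal R}$ if and only if for every $\tilde P_U$ there is a $\sigma\in[0,1]$ with $(1-\sigma)\ka+\sigma\kb\le E_\sigma(\tilde P_U,R)$.
\end{cor}

The proof is in Section~\ref{sec:pfnoiseless}. Its direct part is the scheme of Han and Kobayashi~\cite{HK}. Its converse extends that of~\cite{WW} from the Stein exponent to the whole trade-off.

\subsection{Trade-off at Low Noise via Metered Transmission}

Call the source \emph{symmetric binary} if the following conditions hold.
\begin{enumerate}[label=(\alph*)]
\item $Q_U$ is uniform on $\{0,1\}$, and $P_{UV}=Q_UQ_V$.
\item The PMFs $Q_0:=Q_{V|U=0}$ and $Q_1:=Q_{V|U=1}$ are distinct and have full support.
\item There is an involution $\pi$ of $\V$ with $Q_1(v)=Q_0(\pi(v))$ for all $v$.
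\end{enumerate}
For $s\in[0,1]$, set
\begin{align*}
\psi(s)&:=\log\sum_vP_V(v)^{1-s}Q_0(v)^s, & T_s(v)&:=P_V(v)^{1-s}Q_0(v)^se^{-\psi(s)},\\
a(s)&:=D(T_s\|P_V)=s\psi'(s)-\psi(s), & b(s)&:=D(T_s\|Q_0)=-(1-s)\psi'(s)-\psi(s).
\end{align*}
The curve $(a(s),b(s))$ is the centralized trade-off~\cite{Hoeffding}. Further, let
\[
K(s):=\sum_vT_s(v)\frac{Q_1(v)}{Q_0(v)},\qquad \Xi(s):=\frac{K(s)^s-1}{s},\qquad \bar K:=\max_v\frac{Q_1(v)}{Q_0(v)},
\]
with $\Xi(0):=\log K(0)$. The ratio $Q_1/Q_0$ has mean one under $Q_0$, and for $s<1$ the density $T_s/Q_0$ is a strictly increasing function of this ratio. Hence $1<K(s)\le\bar K$ for $s<1$.

\begin{theorem}[Trade-off at low noise]\label{thm:low}
Consider a symmetric binary source and a BSC with crossover probability $p$. There are constants $c,p_0>0$, depending only on the source, such that for all $p\in(0,p_0]$ and all $s\in(0,1)$,
\begin{equation}\label{eq:low}
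-\frac{c\,p}{\sqrt{\log(1/p)}}\ \le\ \kappa(a(s))-\big[b(s)-p\,\Xi(s)\big]\ \le\ \frac{c\,p}{\log(1/p)}.
\end{equation}
In particular, $\lim_{\ka\downarrow0}\kappa(\ka)=D(P_{UV}\|Q_{UV})-p\log K(0)+o(p)$ as $p\to0$.
\end{theorem}

The proof is in Section~\ref{sec:pflow}. The encoder splits the source into long blocks and flips at most one bit in each, so that the block satisfies a number of parity checks. Far fewer bits are flipped than the channel will corrupt, but there are far more checks than channel errors. Almost every error therefore violates a check of its own. The number of violated checks is then an accurate reading of the number of errors, although it says little about where they are. The decision maker adds a multiple of this reading to the log-likelihood ratio. The same encoder serves every point of the curve.

\begin{remark}[Meaning of the coefficient]
Each bit error lowers the type II exponent by about $n^{-1}\log K$, and making $ypn$ errors has exponent about $pJ(y)$, where $J(y):=y\log y-y+1$. We have
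\[
K-1=\max_{y>0}\big[y\log K-J(y)\big],\qquad \Xi=\max_{y>0}\big[y\log K-J(y)/s\big].
\]
The first expression describes uncoded transmission. Under $H_0$, its output looks the same at every noise level. Once the noise level is observable, heavy noise is a rare event under $H_0$ too. The test can then afford to favor $H_1$ whenever it sees heavy noise, which magnifies $J$ by the factor $1/s$.
\end{remark}

\subsection{Comparison with Earlier Inner Bounds}

Let $\kappa_{\mathrm s}^\star$ be the separation-based bound of~\cite[Theorem 1]{SG}. Let $\kappa_{\mathrm h}^\star$ and $\kappa_{\mathrm u}^\star$ be the hybrid and uncoded bounds of~\cite[Theorem 2]{SG}.

\begin{cor}[Looseness of the earlier bounds]\label{cor:compare}
In the setting of Theorem~\ref{thm:low}, fix $s\in(0,1)$ and let $\ka=a(s)$. As $p\to0$,
\[
b(s)-\kappa_{\mathrm s}^\star(\ka)=\Omega\Big(\frac1{\log(1/p)}\Big),\qquad
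b(s)-\kappa_{\mathrm h}^\star(\ka)=\Omega(1),\qquad
b(s)-\kappa_{\mathrm u}^\star(\ka)\ge p\,(K(s)-1)-O(p^2).
\]
Consequently, all three bounds are strictly smaller than $\kappa(\ka)$ for all sufficiently small $p$.
\end{cor}

The proof is in Section~\ref{sec:pfcompare}.

\begin{example}[Doubly symmetric binary source]\label{ex:dsbs}
Let $\V=\{0,1\}$ and $Q_{V|U}(v|u)=q\in(0,1/2)$ for $v\ne u$. After relabeling $V$, this is~\cite[Example 1]{SG}. Here $T_s$ is Bernoulli with parameter $x=q^s/(q^s+(1-q)^s)$, and
\[
a(s)=d(x\|1/2),\qquad b(s)=d(x\|q),\qquad K(s)=1+\frac{(1-2q)(x-q)}{q(1-q)}.
\]
For $q=0.05$, the coefficients of $p$ are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$s$ & $0$ & $0.25$ & $0.5$ & $0.75$\\\hline
$a(s)$ & $0$ & $0.063$ & $0.212$ & $0.370$\\
$b(s)$ & $0.830$ & $0.375$ & $0.119$ & $0.020$\\
optimal loss $\Xi(s)$ & $2.25$ & $2.31$ & $1.79$ & $0.85$\\
uncoded loss $K(s)-1$ & $8.53$ & $5.19$ & $2.59$ & $0.93$
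\end{tabular}
\end{center}
At $s=0$, the ratio $(K-1)/\log K$ of the two coefficients is unbounded as $q\to0$. The remainder in~\eqref{eq:low} decays slowly, so this comparison concerns very small $p$. It says nothing about the values $p=0.25$ and $p=0.35$ plotted in~\cite{SG}.
\end{example}

The value $q=0$, also considered in~\cite{SG}, behaves differently. Let $A(n,m)$ be the largest size of a binary code of length $n$ and minimum distance at least $m$, and let
\[
\delta^\star(R):=\sup\Big\{\delta\ge0:\ \liminf_{n\to\infty}\tfrac1n\log A(n,\delta n)\ge R\Big\}.
\]

\begin{theorem}[Identical observations]\label{thm:codes}
Consider the source of Example~\ref{ex:dsbs} with $q=0$, and a BSC with crossover probability $p$. For every $\ka\in(0,\log2)$,
\[
\lim_{p\to0}\frac{\kappa(\ka)}{\log(1/p)}=\delta^\star(\ka).
\]
\end{theorem}

The proof is in Section~\ref{sec:pfcodes}. Its direct part is the familiar use of a code to test equality, as in identification~\cite{AD}. In this limit, uncoded transmission achieves the $\delta\le1/2$ with $h(\delta)=\log2-\ka$. It is therefore optimal to leading order if and only if $\delta^\star(\ka)$ equals the Gilbert--Varshamov distance.

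\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:pfouter}

We construct a law of $(\bV,\bY)$ that is not too unlikely under either hypothesis. The following fact is used three times. If $\tilde P_{AB}\ll P_{AB}$ and $(A,B)\sim\tilde P_{AB}$, then
\begin{equation}\label{eq:marg}
\log\frac{\tilde P_A(A)}{P_A(A)}\le\log\frac{\tilde P_{AB}(A,B)}{P_{AB}(A,B)}+\sqrt n
\quad\text{with probability at least }1-e^{-\sqrt n}.
\end{equation}
This is Markov's inequality applied to $P_{B|A}/\tilde P_{B|A}$, whose mean is at most one.

\textbf{Change of source and channel:} Fix codes that achieve $(\ka,\kb)$, and types $\tilde P_U^{(n)}\to\tilde P_U$. Given that $\bU$ has type $\tilde P_U^{(n)}$, the pair $(\bU,\bX)$ has the same law under both hypotheses. Under this law, some type $P_X^{(n)}$ of $\bX$ has probability at least $(n+1)^{-|\X|}$. Pass to a subsequence along which $P_X^{(n)}$ converges, and let $P_X$ be the limit. The event $\mathcal E_n$ that $\bU$ and $\bX$ have these two types satisfies
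\begin{equation}\label{eq:En}
P(\mathcal E_n)=e^{-nD(\tilde P_U\|P_U)+o(n)},\qquad Q(\mathcal E_n)=e^{-nD(\tilde P_U\|Q_U)+o(n)}.
\end{equation}

Now fix $\tilde P_{Y|X}$, and put $D_{\mathrm c}:=D(\tilde P_{Y|X}\|P_{Y|X}|P_X)$ and $R:=I(P_X,\tilde P_{Y|X})$. We may assume that $D_{\mathrm c}<\infty$. After changing the rows with $P_X(x)=0$, we may also assume that $\tilde P_{Y|X=x}\ll P_{Y|X=x}$ for all $x$. Define a law $\tilde P$ by drawing $(\bU,\bX)$ conditionally on $\mathcal E_n$ and passing $\bX$ through $\tilde P_{Y|X}$. All probabilities below refer to $\tilde P$. By Chebyshev's inequality,
\begin{equation}\label{eq:chllr}
\frac1n\sum_{i=1}^n\log\frac{\tilde P_{Y|X}(Y_i|X_i)}{P_{Y|X}(Y_i|X_i)}=D_{\mathrm c}+o_P(1).
\end{equation}
No value of $\bU$ has probability above $e^{-nH(\tilde P_U)+o(n)}$, and $I(\bU;\bY)\le nI(P_X^{(n)},\tilde P_{Y|X})$. Hence
\begin{equation}\label{eq:equiv}
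H(\bU|\bY)\ge n\big(H(\tilde P_U)-R\big)-o(n).
\end{equation}

\textbf{Empirical law of the posteriors:} Let $\mu_i$ be the conditional PMF of $U_i$ given $(\bY,U^{i-1})$. Let $\Lambda_n$ be the empirical distribution of $\mu_1,\dots,\mu_n$. It is a random element of the compact metrizable space of probability measures on $\Pcal(\Ucal)$. Along a further subsequence, it converges in distribution to some $\Lambda$.

The variables $\ind\{U_i=u\}-\mu_i(u)$ are bounded martingale differences, so $\int\mu\,\mathrm d\Lambda=\tilde P_U$ almost surely. Also, $\E\int H(\mu)\,\mathrm d\Lambda_n=H(\bU|\bY)/n$. By~\eqref{eq:equiv}, the support of the law of $\Lambda$ thus contains a measure $\Lambda^*$ with
\begin{equation}\label{eq:lstar}
\int\mu\,\mathrm d\Lambda^*=\tilde P_U,\qquad H(\tilde P_U)-\int H(\mu)\,\mathrm d\Lambda^*\le R.
\end{equation}
By the portmanteau theorem, $\Lambda_n$ lies in any fixed open neighborhood of $\Lambda^*$ with probability bounded away from zero for large $n$.

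\textbf{Change of side information:} A \emph{rule} is a continuous map $\mu\mapsto\Gamma_\mu$ from $\Pcal(\Ucal)$ to the channels from $\Ucal$ to $\V$. Fix a rule. Extend $\tilde P$ by drawing $V_i\sim\Gamma_{\mu_i}(\cdot|U_i)$, independently given $(\bU,\bX,\bY)$. For a measure $\Lambda'$ on $\Pcal(\Ucal)$, put
\begin{align*}
e_0(\Lambda')&:=D(\tilde P_U\|P_U)+D_{\mathrm c}+\int c_0(\mu,\Gamma_\mu)\,\mathrm d\Lambda',\\
e_1(\Lambda')&:=D(\tilde P_U\|Q_U)+D_{\mathrm c}+\int c_1(\mu,\Gamma_\mu)\,\mathrm d\Lambda'.
\end{align*}
Both are continuous in $\Lambda'$. Given $(\bY,U^{i-1},V^{i-1})$, the pair $(U_i,V_i)$ has PMF $\mu_i(u)\Gamma_{\mu_i}(v|u)$. Chebyshev's inequality for martingale differences with bounded second moments therefore gives
\begin{align}
\frac1n\sum_{i=1}^n\log\frac{(\mu_i\Gamma_{\mu_i})(V_i)}{P_V(V_i)}&=\int c_0(\mu,\Gamma_\mu)\,\mathrm d\Lambda_n+o_P(1),\label{eq:m0}\\
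\frac1n\sum_{i=1}^n\log\frac{\Gamma_{\mu_i}(V_i|U_i)}{Q_{V|U}(V_i|U_i)}&=\int c_1(\mu,\Gamma_\mu)\,\mathrm d\Lambda_n+o_P(1).\label{eq:m1}
\end{align}

\textbf{Comparison with $H_1$:} The normalized log-likelihood ratio of $(\bU,\bX,\bV,\bY)$ between $\tilde P$ and $H_1$ is the sum of $-\frac1n\log Q(\mathcal E_n)$ and the left sides of~\eqref{eq:chllr} and~\eqref{eq:m1}. By~\eqref{eq:marg} and~\eqref{eq:En},
\begin{equation}\label{eq:L1}
\frac1n\log\frac{\tilde P_{\bV\bY}(\bV,\bY)}{Q_{\bV\bY}(\bV,\bY)}\le e_1(\Lambda_n)+o_P(1).
\end{equation}

\textbf{Comparison with $H_0$:} Since $P_{\bV\bY}=P_V^{\otimes n}P_{\bY}$, we have
\[
\log\frac{\tilde P_{\bV\bY}}{P_{\bV\bY}}=\log\frac{\tilde P_{\bY}}{P_{\bY}}+\log\frac{\tilde P_{\bV\bY}}{P_V^{\otimes n}\tilde P_{\bY}}.
\]
By~\eqref{eq:marg}--\eqref{eq:chllr}, the first term is at most $n[D(\tilde P_U\|P_U)+D_{\mathrm c}+o_P(1)]$. For the second term, let $B_i(u|v):=\mu_i(u)\Gamma_{\mu_i}(v|u)/(\mu_i\Gamma_{\mu_i})(v)$, with an arbitrary PMF wherever this is undefined. Set
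\[
P'(\mathbf u,\mathbf v,\mathbf y):=\tilde P_{\bY}(\mathbf y)\prod_{i=1}^nP_V(v_i)B_i(u_i|v_i).
\]
The kernel $B_i$ depends only on $(\mathbf y,u^{i-1})$. Summing over $u_n,\dots,u_1$ in this order shows that the $(\bV,\bY)$-marginal of $P'$ is $P_V^{\otimes n}\tilde P_{\bY}$. Moreover, $\frac1n\log(\tilde P_{\bU\bV\bY}/P')$ is the left side of~\eqref{eq:m0}. Applying~\eqref{eq:marg} once more yields
\begin{equation}\label{eq:L0}
\frac1n\log\frac{\tilde P_{\bV\bY}(\bV,\bY)}{P_{\bV\bY}(\bV,\bY)}\le e_0(\Lambda_n)+o_P(1).
\end{equation}

\textbf{Single-letterization:} Suppose that some rule has $e_0(\Lambda^*)<\ka-2\eta$ and $e_1(\Lambda^*)<\kb-2\eta$ for some $\eta>0$. The same inequalities then hold on a neighborhood of $\Lambda^*$. By~\eqref{eq:L1} and~\eqref{eq:L0}, the set
\[
\mathcal G_n:=\big\{(\mathbf v,\mathbf y):\ \tilde P_{\bV\bY}\le e^{n(\ka-\eta)}P_{\bV\bY}\ \text{ and }\ \tilde P_{\bV\bY}\le e^{n(\kb-\eta)}Q_{\bV\bY}\big\}
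\]
has probability bounded away from zero. Splitting it along $\mathcal A_n$ gives
\[
\tilde P(\mathcal G_n)\le e^{n(\ka-\eta)}\alpha_n+e^{n(\kb-\eta)}\beta_n\to0,
\]
a contradiction.

Hence $(\ka,\kb)$ lies outside the set of points that exceed $(e_0(\Lambda^*),e_1(\Lambda^*))$ strictly in both coordinates for some rule. This set is open and upward closed. It is convex because $c_0$ and $c_1$ are convex in $\Gamma$. A separating line provides a $\sigma\in[0,1]$ such that
\[
(1-\sigma)\ka+\sigma\kb\le(1-\sigma)e_0(\Lambda^*)+\sigma e_1(\Lambda^*)\quad\text{for every rule.}
\]
For any $\eta>0$, cover $\Pcal(\Ucal)$ by finitely many open sets, on each of which a single channel attains $G_\sigma$ within $\eta$. Mix these channels with a partition of unity. By convexity, the resulting rule attains $G_\sigma$ within $\eta$ everywhere. Therefore
\[
(1-\sigma)\ka+\sigma\kb\le D_{\mathrm c}+(1-\sigma)D(\tilde P_U\|P_U)+\sigma D(\tilde P_U\|Q_U)+\int G_\sigma\,\mathrm d\Lambda^*.
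\]
By~\eqref{eq:lstar}, $\Lambda^*$ is the law of the posterior of $U$ for a test channel that is feasible in~\eqref{eq:Esigma}. This proves~\eqref{eq:outer}.

\subsection{Proof of Corollary~\ref{cor:noiseless}}\label{sec:pfnoiseless}

For the converse, repeat the preceding proof with the message in place of $\bX$ and $\bY$. Condition only on the type of $\bU$, take $D_{\mathrm c}=0$, and use $I(\bU;\bY)\le nR$.

For achievability, let $g\ge1$ be an upper bound on all the functions $G_\sigma$, and fix $\eta\in(0,1)$. Erasing $W$ with probability $\eta$ shows that $E_\sigma(\tilde P_U,(1-\eta)R)\ge E_\sigma(\tilde P_U,R)-g\eta$. For each type $\tilde P_U$, take the $\sigma$ given by the condition. Take also a maximizer in~\eqref{eq:Esigma} at rate $(1-\eta)R$, rounded to a conditional type. By the type covering lemma~\cite{CK}, for large $n$ the observer can convey the type of $\mathbf u$ together with a codeword $\mathbf w$ that has the chosen joint type with $\mathbf u$.

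For the joint type $\tilde P$ of $(\mathbf u,\mathbf v,\mathbf w)$, put
\[
e_0:=D(\tilde P_U\|P_U)+D(\tilde P_{V|W}\|P_V|\tilde P_W),\qquad
e_1:=D(\tilde P_U\|Q_U)+D(\tilde P_{V|UW}\|Q_{V|U}|\tilde P_{UW}).
\]
By the definition of $G_\sigma$ and uniform continuity, $(1-\sigma)e_0+\sigma e_1\ge(1-\sigma)\ka+\sigma\kb-2g\eta$ for large $n$. Thus $e_0\ge\ka-2g\eta$ or $e_1\ge\kb-2g\eta$. The decision maker can compute $e_0$, and it declares $H_1$ exactly when $e_0\ge\ka-2g\eta$.

Each pair $(\tilde P_U,\tilde P_{VW})$ has probability at most $e^{-ne_0}$ under $H_0$, and each joint type has probability at most $e^{-ne_1}$ under $H_1$. There are polynomially many types, so the exponents $\ka-2g\eta$ and $\kb-2g\eta$ are achieved. Letting $\eta\to0$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:pflow}

Write $K$, $\Xi$ and $\psi$ for the values of these functions at $s$. Throughout, $p$ is small, and implied constants depend only on the source. In particular, they do not depend on $s$.

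\textbf{Parity checks:} Set
\[
r:=\Big\lfloor\frac{\log(1/p)}{2\log(2\bar K)}\Big\rfloor,\qquad k:=\Big\lfloor\frac1{p\sqrt r}\Big\rfloor,\qquad N:=rk+2^r-1.
\]
For small $p$, these choices give
\begin{equation}\label{eq:params}
p(2\bar K)^r\le1,\qquad r(kp)^2\le1,\qquad kp\bar K\le1,\qquad \frac1N\le\frac{2p}{\sqrt r}.
\end{equation}
A block of length $N$ consists of $r$ \emph{segments} of length $k$ and of $2^r-1$ \emph{control positions}. Let $\mathsf H$ be the following binary $r\times N$ matrix. Every column in segment $j$ is the $j$th unit vector, and the control columns are the distinct nonzero vectors of length $r$.

\textbf{Encoding:} Discarding fewer than $N$ samples does not affect the exponents, so assume that $N$ divides $n$. For each source block $\mathbf u$, the encoder computes the syndrome $\mathsf H\mathbf u$. If it is nonzero, the encoder flips the control bit whose column equals it. The transmitted block $\mathbf x$ satisfies $\mathsf H\mathbf x=\mathbf 0$ and $d_{\mathrm H}(\mathbf u,\mathbf x)\le1$.

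\textbf{Decision function:} For a received block $\mathbf y$, let $F$ be the Hamming weight of $\mathsf H\mathbf y$. Let $F_{\mathrm{tot}}$ be the sum of $F$ over all blocks. The decision maker declares $H_1$ if and only if
\[
L:=\sum_{i=1}^n\log\frac{Q_{Y_i}(V_i)}{P_V(V_i)}+F_{\mathrm{tot}}\log K\ \ge\ nt,\qquad\text{where } t:=\psi'(s)+p\,\Xi+\frac1N .
\]

Within a block, let $Z_1,\dots,Z_r$ count the channel errors in the segments, and let $Z_0$ count those in the control positions. These are independent binomial variables. Since $\mathsf H\mathbf x=\mathbf 0$, the reading $F$ depends only on the noise, and
\begin{equation}\label{eq:meter}
\Big|F-\sum_{j=1}^r\ind\{Z_j\text{ is odd}\}\Big|\le rZ_0 .
\end{equation}
We will use the bound $\log\E[z^Z]\le mp(z-1)$ for $Z\sim\mathrm{Bin}(m,p)$.

\textbf{Type I error probability:} By~\eqref{eq:meter}, $F\le\sum_{j\ge1}Z_j+rZ_0$. By convexity, $K^{sr}-1\le sK^r$. Together with~\eqref{eq:params}, this gives
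\[
\log\E\big[K^{sF}\big]\le rkp\,(K^s-1)+2^rp\,(K^{sr}-1)\le s\,(Np\,\Xi+1).
\]
Under $H_0$, $\bV$ is independent of $\bY$. By symmetry, $\sum_vP_V(v)^{1-s}Q_y(v)^s=e^\psi$ for both values of $y$. The Chernoff bound therefore yields
\[
-\frac1n\log\alpha_n\ \ge\ st-\frac1n\log\E\big[e^{sL}\big]\ \ge\ st-\psi-s\Big(p\,\Xi+\frac1N\Big)=a(s).
\]

\textbf{Type II error probability:} Under $H_1$ and given $(\bU,\bY)$, the $V_i$ are independent with laws $Q_{U_i}$. By the definitions of $\psi$ and $K$,
\[
\sum_vQ_u(v)\Big(\frac{Q_y(v)}{P_V(v)}\Big)^{-(1-s)}=e^{\psi}K^{\ind\{u\ne y\}} .
\]
Hence
\begin{equation}\label{eq:mgf1}
\E\big[e^{-(1-s)L}\big]=e^{n\psi}\,\E\big[K^{\,d_{\mathrm H}(\bU,\bY)-(1-s)F_{\mathrm{tot}}}\big].
\end{equation}
By~\eqref{eq:meter}, one block contributes at most
\[
\Phi:=1+(r+1)Z_0+\sum_{j=1}^r\phi(Z_j),\qquad\text{where }\phi(z):=z-(1-s)\ind\{z\text{ is odd}\},
\]
to the power of $K$ in~\eqref{eq:mgf1}. The variables $\Phi$ of different blocks are independent. We have $\phi(z)=sz$ for $z\le1$, and $\phi(z)\le z$ always. So, for $j\ge1$,
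\[
\E\big[K^{\phi(Z_j)}\big]\le\E\big[K^{sZ_j}\big]+\sum_{z\ge2}\frac{(kp\bar K)^z}{z!}\le e^{kps\Xi}+(kp\bar K)^2 .
\]
Using~\eqref{eq:params}, we obtain
\[
\log\E\big[K^\Phi\big]\le\log\bar K+2^rp\bar K^{r+1}+rkps\,\Xi+r(kp\bar K)^2\le Nps\,\Xi+c',
\]
where $c':=\log\bar K+\bar K+\bar K^2$. The Chernoff bound now gives
\[
-\frac1n\log\beta_n\ \ge\ -(1-s)t-\psi-ps\,\Xi-\frac{c'}N\ \ge\ b(s)-p\,\Xi-\frac{c'+1}N .
\]
Since $1/N=O(p/\sqrt{\log(1/p)})$, this proves the lower bound in~\eqref{eq:low}.

\textbf{Converse:} Let $(a(s),\kb)\in\bar{\mathcal R}$. Apply Theorem~\ref{thm:outer} with $\tilde P_U$ uniform and with $\tilde P_{Y|X}$ a BSC of crossover probability $\tilde p:=pK^s$. Whatever $P_X$ is, we have $I(P_X,\tilde P_{Y|X})\le\log2-h(\tilde p)$, and the divergence term in~\eqref{eq:outer} equals $D_{\mathrm c}:=d(\tilde p\|p)$. So there are a $\sigma\in[0,1]$ and a $W$ with $H(U|W)\ge h(\tilde p)$ such that, for every $\tilde P_{V|UW}$,
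\begin{equation}\label{eq:applied}
(1-\sigma)a(s)+\sigma\kb\le(1-\sigma)\big[D_{\mathrm c}+D(\tilde P_{V|W}\|P_V|\tilde P_W)\big]+\sigma\big[D_{\mathrm c}+D(\tilde P_{V|UW}\|Q_{V|U}|\tilde P_{UW})\big].
\end{equation}
Since $\tilde p-p=O(ps)$,
\begin{equation}\label{eq:Dc}
D_{\mathrm c}=\tilde p\log\frac{\tilde p}p-(\tilde p-p)+O(p^2s^2)=s\,(\tilde p\log K-p\,\Xi)+O(p^2s^2).
\end{equation}
Also, $D_{\mathrm c}\le(\tilde p-p)^2/(p(1-p))=O(ps^2)$.

We have $a'(z)=z\psi''(z)$ and $b'(z)=-(1-z)\psi''(z)$, where $\psi''$ is bounded away from zero on $[0,1]$. Hence $a(s)=\Omega(s^2)$, and for small $p$ there is an $s'\in(0,s)$ with $a(s')=a(s)-D_{\mathrm c}$. Since $a(s)-a(s')=\Omega(s(s-s'))$, we get $s-s'=O(ps)$. Moreover,
\begin{equation}\label{eq:slope}
D_{\mathrm c}+b(s')-b(s)=\int_{s'}^s\frac{a'(z)}z\,\mathrm dz\le\frac{D_{\mathrm c}}{s'}=\frac{D_{\mathrm c}}s+O(p^2).
\end{equation}

For $z\in(0,s')$, insert into~\eqref{eq:applied} the conditional PMF that Lemma~\ref{lem:aux} in the Appendix provides for $z$ and $\delta=\tilde p$. The first bracket is then strictly smaller than $a(s)$. Hence $\sigma>0$, and $\kb$ is at most the second bracket. Let $z\uparrow s'$, and note that $\log K(s')=\log K+O(p)$. This gives
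\[
\kb\le D_{\mathrm c}+b(s')-\tilde p\log K+O\Big(\frac p{\log(1/p)}\Big)\le b(s)-p\,\Xi+O\Big(\frac p{\log(1/p)}\Big),
\]
where the last step uses~\eqref{eq:slope} and~\eqref{eq:Dc}. This is the upper bound in~\eqref{eq:low}. The final claim follows by letting $s\downarrow0$, because $c$ and $p_0$ do not depend on $s$.

\subsection{Proof of Corollary~\ref{cor:compare}}\label{sec:pfcompare}

We use the notation of~\cite[Section III]{SG}. The bounds $\kappa_{\mathrm s}^\star$ and $\kappa_{\mathrm h}^\star$ are at most the terms $E_1$ and $E_1'$ defined there, maximized over the feasible parameters. Put $\bar W:=W$ for the first bound and $\bar W:=(W,Y,S)$ for the second. Let $P_{U\bar W}$ be the law that the parameters induce under $H_0$.

Suppose that $\tilde P_{V|U\bar W}$ satisfies $D(\tilde P_{V|\bar W}\|P_V|P_{\bar W})\le\ka$. Then $P_{U\bar W}\tilde P_{V|\bar W}$ belongs to $\hat{\mathcal L}$ or $\hat{\mathcal L}_{\mathrm h}$, respectively. It has the same $(U,\bar W)$ and $(V,\bar W)$ marginals as $P_{U\bar W}\tilde P_{V|U\bar W}$. So $E_1$ or $E_1'$ is at most $D(\tilde P_{V|U\bar W}\|Q_{V|U}|P_{U\bar W})$. By Lemma~\ref{lem:aux}, each bound therefore loses $\Omega(\delta)$ whenever its constraints force $H(U|\bar W)\ge h(\delta)$ for a sufficiently small $\delta$.

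\textbf{Separation:} For TAD, the constraints imply $I(U;W)\le R<\log2$ and $E_{\mathrm{ex}}(R,P_{SX})\ge\ka$. Write $R=\log2-h(\delta')$ with $\delta'\le1/2$, and let $B:=2\sqrt{p(1-p)}$. Then
\[
E_{\mathrm{ex}}(R,P_{SX})\le\sup_{\rho\ge1}\rho\big[h(\delta')-\log(1+B^{1/\rho})\big]\le\delta'\log(1/B),
\]
because $\log(1+z)\ge h(\delta')+\delta'\log z$ for $z>0$. Hence $H(U|W)\ge h(\delta)$ with $\delta:=\ka/\log(1/B)$, which is of order $1/\log(1/p)$.

\textbf{Hybrid coding:} Evaluate the constraint $E_{\mathrm b}'\ge\ka$ at the law under $H_0$, where $V$ is independent of the other variables. It gives $I(W;Y|S)-I(W;U|S)\ge\ka$. Since $H(U|S)=\log2\ge H(Y|S)$, we obtain
\[
H(U|W,Y,S)\ge H(U|W,S)-H(Y|W,S)\ge\ka .
\]
So $\delta$ can be taken to be a small constant.

\textbf{Uncoded transmission:} Any letter-by-letter encoder, followed by the BSC, gives a binary channel with entries in $[p,1-p]$. Such a channel is a degraded version of the BSC. By data processing, $X=U$ is the best choice, and so
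\[
\kappa_{\mathrm u}^\star(a(s))\le D\big(T_s\,\|\,(1-p)Q_0+pQ_1\big)=b(s)-p\,(K-1)+O(p^2).
\]
Finally, $\Xi<K-1$, because $z\mapsto K^z$ is strictly convex and $0<s<1$. The last claim now follows from Theorem~\ref{thm:low}.

\subsection{Proof of Theorem~\ref{thm:codes}}\label{sec:pfcodes}

Here $\bV=\bU$ under $H_1$.

\textbf{Achievability:} Let $0<\eta<\delta<\delta^\star(\ka)$, and take a code of size $M=A(n,\delta n)$ with minimum distance at least $\delta n$. Let $f$ map $\{0,1\}^n$ onto the code so that each codeword has probability at most $2/M$. The observer sends $f(\bU)$, and $H_1$ is declared if and only if $d_{\mathrm H}(\bY,f(\bV))\le(\delta-\eta)n$.

A type I error requires either $f(\bU)=f(\bV)$ or at least $\eta n$ channel errors. A type II error requires more than $(\delta-\eta)n$ channel errors. Thus
\[
\alpha_n\le2/M+2^np^{\eta n},\qquad\beta_n\le2^np^{(\delta-\eta)n}.
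\]
For small $p$, this gives $\kappa(\ka)\ge(\delta-\eta)\log(1/p)-\log2$.

\textbf{Converse:} Let $\delta>\delta^\star(\ka)$, and consider codes with type I exponent at least $\ka$. Along a subsequence, $2\alpha_n\le1/A(n,\delta n)$.

We use the following form of the Motzkin--Straus theorem~\cite{MS}. Two i.i.d.\ random vertices of a graph are equal or adjacent with probability at least the reciprocal of its independence number. Let $\bU$ and $\bV$ be independent and uniform, and let $\bX$ and $\bX'$ be independent encodings of them. The theorem shows that $\mathcal C:=\{d_{\mathrm H}(\bX,\bX')<\delta n\}$ has probability at least $1/A(n,\delta n)$.

On $\mathcal C$, we have $P_{Y|X}^{\otimes n}(\cdot|\bX')\ge p^{\delta n}P_{Y|X}^{\otimes n}(\cdot|\bX)$. The pairs $(\bV,\bX')$ and $(\bV,\bX)$ are distributed as under $H_1$ and $H_0$, respectively. With $\mathcal A(\mathbf v):=\{\mathbf y:(\mathbf v,\mathbf y)\in\mathcal A_n\}$, it follows that
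\[
\beta_n=\E\big[P_{Y|X}^{\otimes n}(\mathcal A(\bV)|\bX')\big]\ge p^{\delta n}\,\E\big[\ind_{\mathcal C}\,P_{Y|X}^{\otimes n}(\mathcal A(\bV)|\bX)\big]\ge p^{\delta n}\Big(\frac1{A(n,\delta n)}-\alpha_n\Big)\ge p^{\delta n}2^{-n-1}
\]
along the subsequence. Hence $\kappa(\ka)\le\delta\log(1/p)+\log2$. To finish, divide both bounds by $\log(1/p)$, let $p\to0$, and then let $\eta\to0$ and $\delta\to\delta^\star(\ka)$.

\section{Conclusion}\label{sec:concl}

We gave an outer bound on the error-exponents trade-off for testing independence of full-support sources over a DMC. It is exact for a noiseless link, and exact to first order for symmetric binary sources over a low-noise BSC. In the latter case, the small redundancy of the optimal scheme serves to measure the channel noise, and none of it is used to correct errors.

The trade-off at a fixed noise level remains open. By Theorem~\ref{thm:codes}, a formula that covers all parameters of Example~\ref{ex:dsbs}, including $q=0$, would also determine the rate-distance function of binary codes. A more accessible question may be the low-noise behavior when the source must be compressed, since a single channel error can then affect many source letters.

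\appendices
\section{An auxiliary result}

\begin{lemma}[Cost of equivocation]\label{lem:aux}
For a symmetric binary source, there are constants $\delta_0,c''>0$ with the following property. Let $U$ be uniform, and let $W$ be a finite random variable with $H(U|W)\ge h(\delta)$, where $0<\delta\le\delta_0$. Then for every $z\in[0,1)$ there is a $\tilde P_{V|UW}$ such that
\begin{align*}
D(\tilde P_{V|W}\|P_V|P_W)&\le a(z),\\
D(\tilde P_{V|UW}\|Q_{V|U}|P_{UW})&\le b(z)-\delta\log K(z)+\frac{c''\delta}{\log(1/\delta)}.
\end{align*}
\end{lemma}

\begin{proof}
Let $m_w:=\min_uP_{U|W}(u|w)$ and $\epsilon:=\delta+(\log2)/h'(\delta)$, so that $\epsilon=O(1/\log(1/\delta))$. Choose $\delta_0$ so small that $\epsilon\bar K\le1/2$. For all $m\in[0,1/2]$,
\[
h(m)\le h(\delta)+h'(\delta)\big(\min\{m,\epsilon\}-\delta\big).
\]
This holds by concavity when $m\le\epsilon$, and because $h\le\log2$ otherwise. Since $\E[h(m_W)]\ge h(\delta)$, it follows that $\E[\min\{m_W,\epsilon\}]\ge\delta$. We can therefore choose numbers $0\le\delta_w\le\min\{m_w,\epsilon\}$ with $\E[\delta_W]=\delta$. As $\delta_w\le m_w$, we can write $U=\hat U\oplus Z$, where, given $W=w$, the bit $Z$ is Bernoulli$(\delta_w)$ and independent of $\hat U$.

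Put $T:=T_z$ and $K:=K(z)$, and define
\[
T':=\frac{T\,Q_1}{K\,Q_0},\qquad T''_w:=\frac{T-\delta_wT'}{1-\delta_w}.
\]
Then $T'$ is a PMF with $T'\le\bar KT$. Hence $T_w''$ is a PMF with $|T_w''/T-1|\le2\bar K\delta_w$, which gives $D(T_w''\|T)\le4\bar K^2\delta_w^2$.

Given $W=w$ and $\hat U=0$, draw $V$ from $T_w''$ if $Z=0$, and from $T'$ if $Z=1$. Given $\hat U=1$, do the same and then apply $\pi$.

Conditionally on $(W,\hat U)$, the law of $V$ is $T$ or $T\circ\pi$. Since $P_V$ is invariant under $\pi$, both have divergence $a(z)$ from $P_V$. Conditionally on $W=w$ and on either value of $\hat U$, the average divergence from $Q_{V|U}$ is
\begin{align*}
(1-\delta_w)D(T_w''\|Q_0)+\delta_wD(T'\|Q_1)
&=\sum_v\big[(1-\delta_w)T_w''(v)+\delta_wT'(v)\big]\log\frac{T(v)}{Q_0(v)}\\
&\qquad+(1-\delta_w)D(T_w''\|T)-\delta_w\log K\\
&\le b(z)-\delta_w\log K+4\bar K^2\epsilon\,\delta_w .
\end{align*}
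Average this over $w$. By convexity, removing $\hat U$ from the conditioning increases neither divergence, and both claims follow.
\end{proof}

\end{document}
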